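# How much can negative learning rates improve meta-learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

MAML learns an initialization through an inner loop of gradient descent. Bernacchia (2021) found that, in isotropic mixed linear regression, the best learning rate for this loop during meta-training is negative. We determine how large this effect can become for arbitrary covariances, by comparing the best real learning rate with the best nonnegative one. In Bernacchia's overparameterized formula, a negative rate reduces the excess loss by a factor of at most 4, and this constant is sharp. With many tasks, the factor is unbounded. For Gaussian inputs of dimension $p$, with $n_t$ training and $n_v$ validation points per task, its largest value is, up to universal constants,
$$1+\min\left\{p^{3/4},\ (pn_v)^{1/2},\ (n_t/p)^{3/5},\ (n_tn_v^2/p)^{1/3},\ n_t/n_v\right\}.$$
It can therefore grow like $n_t^{1/3}$, and no faster. We also give a simple sequence of problems on which MAML is consistent with a negative learning rate and inconsistent with every nonnegative one.

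## 1 Introduction

Meta-learning uses many related tasks to prepare a model for a new one. In MAML (Finn et al., 2017), an inner loop adapts a shared initialization to each task, and an outer loop optimizes that initialization. The inner learning rate used in meta-training need not equal the one used on the target task, and it need not be positive.

Bernacchia (2021) showed that a negative rate is optimal in overparameterized isotropic linear regression, and improves locally on a zero rate in the underparameterized case. The same paper derived a formula for general covariances, but left its behavior open.

These results establish that a negative rate can help, but not whether it is ever needed. A large positive rate can also improve on zero, so the relevant comparison is with the best of all nonnegative rates. We call the resulting ratio of excess losses the *advantage* of negative learning rates. Our findings are as follows.

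- In the overparameterized formula, the advantage is at most 4 for every input distribution and task covariance. The constant cannot be lowered.
- With many tasks and Gaussian inputs, we find the largest possible advantage for every $(p,n_t,n_v)$, up to universal constants. This is our main result. It concerns the exact expected loss at finite sample sizes.
- An unbounded advantage already occurs with isotropic tasks and evenly spaced input eigenvalues. There, the sign of the learning rate decides whether the excess loss vanishes.

## 2 Related work

The closest work is Bernacchia (2021), whose model and least squares formulation we use. Zou et al. (2022) also study the inner learning rate in linear regression. Starshak (2022) observes negative rates empirically when the rates are learned.

Huang et al. (2022) give upper and lower risk bounds for MAML trained by SGD, with general covariances and learning rates of either sign. Their bounds involve eigenvalue ratios similar to those in our term $T$ below. They assume $|\alpha_t|<1/\|\Sigma\|$ and treat $n_v$ as a constant. In our setting, negative rates in that range have only a bounded advantage (Section 7.4), and the dependence on $n_v$ changes the optimal exponent. Chen et al. (2022) and Ju et al. (2023) bound the risk of interpolating meta-learners.

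Gao and Sener (2020) compare MAML with joint training. Bai et al. (2021) use the many-task asymptotic variance to compare ways of splitting the data. We use the same kind of variance, with an error bound that is uniform in the learning rate and the covariances. To our knowledge, none of these works gives an unbounded separation between negative and nonnegative rates, or a sharp limit on such a separation.

## 3 Meta-learning and MAML

There are $m$ training tasks. Each has a training set $(X^t,\mathbf y^t)$ of size $n_t$ and an independent validation set $(X^v,\mathbf y^v)$ of size $n_v$, with inputs stored as rows. One inner step with learning rate $\alpha_t$ maps the meta-parameter $\boldsymbol\omega\in\mathbb R^p$ to
$$\boldsymbol\theta(\boldsymbol\omega)=\boldsymbol\omega+\frac{\alpha_t}{n_t}{X^t}^T(\mathbf y^t-X^t\boldsymbol\omega).\tag{1}$$
The outer loop returns the minimizer $\boldsymbol\omega^\star$ of $|\mathbf y^v-X^v\boldsymbol\theta(\boldsymbol\omega)|^2$ summed over tasks. If there are several minimizers, it returns the one of least norm.

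On a new task, $\boldsymbol\omega^\star$ is adapted by one step with rate $\alpha_r$ on $n_r$ points. The test loss is half the squared prediction error on a fresh point, averaged over all tasks and data.

## 4 Mixed linear regression

Each task draws $\mathbf w\sim\mathcal N(\mathbf w_0,\Sigma_w)$ and generates labels $y=\mathbf x^T\mathbf w+z$. The noise is $z\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. The inputs are $\mathbf x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Theorem 1 also allows non-Gaussian inputs and weights. Let $F=\mathbb E(\mathbf x^T\Sigma\mathbf x)\mathbf x\mathbf x^T$ and
$$H^t=\Sigma(I-\alpha_t\Sigma)^2+\frac{\alpha_t^2}{n_t}(F-\Sigma^3),$$
and define $H^r$ in the same way from $\alpha_r,n_r$. For Gaussian inputs, $F=2\Sigma^3+\Sigma\operatorname{Tr}\Sigma^2$.

The test loss is quadratic in the meta-parameter, with Hessian $H^r$ and minimum at $\mathbf w_0$. Meta-training therefore affects only the *excess loss*
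$$\mathcal E(\alpha_t)=\tfrac12\,\mathbb E\,(\boldsymbol\omega^\star-\mathbf w_0)^TH^r(\boldsymbol\omega^\star-\mathbf w_0).\tag{2}$$
With all other hyperparameters fixed, the advantage of negative learning rates is
$$\mathcal A=\frac{\inf_{\alpha_t\ge0}\mathcal E(\alpha_t)}{\inf_{\alpha_t\in\mathbb R}\mathcal E(\alpha_t)}\ \ge 1.$$

## 5 Results

### 5.1 Overparameterized case

For $\mathbf w_0=0$, fixed $n_vm$, and large $p$ and $n_t$, Theorem 3 of Bernacchia (2021) gives the leading term of the excess loss as $\frac12n_vm\,\Phi(\alpha_t)$, where
$$\Phi(\alpha_t)=\frac{\operatorname{Tr}(H^rH^t)\left\{\operatorname{Tr}(\Sigma_wH^t)+\sigma^2\left(1+\alpha_t^2\operatorname{Tr}\Sigma^2/n_t\right)\right\}}{(\operatorname{Tr}H^t)^2}.\tag{3}$$
Our first result concerns this leading term.

**Theorem 1.** *For every input distribution with finite fourth moments, all values of the other hyperparameters, and every $\alpha_t<0$,*
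$$\Phi(\alpha_t)\ge\tfrac14\inf_{\alpha\ge0}\Phi(\alpha).$$
*The constant $1/4$ is optimal, even for Gaussian inputs with three distinct eigenvalues and $p,n_t\to\infty$ proportionally.*

*Proof.* See Section 7.1. ∎

For isotropic Gaussian inputs in the same limit, the factor 4 improves to $4/3$. In this regime, giving up negative rates costs only a small constant factor.

### 5.2 Underparameterized case

Define
$$R=\min\left\{p^{3/4},\ (pn_v)^{1/2},\ \Big(\frac{n_t}{p}\Big)^{3/5},\ \Big(\frac{n_tn_v^2}{p}\Big)^{1/3},\ \frac{n_t}{n_v}\right\}.\tag{4}$$

**Theorem 2.** *There are universal constants $c,C,C_0>0$ such that the following holds for all positive integers $p,n_t,n_v,n_r$ and $m\ge C_0pn_v$. In both parts, $\alpha_r$ is any adaptation rate with $0\le\alpha_r\|\Sigma\|\le1/2$.*

*(a) For all $\Sigma,\Sigma_w,\sigma$, we have $\mathcal A\le C(1+R)$. We also have $\mathcal A\le C\kappa^2$, where $\kappa$ is the condition number of $\Sigma$.*

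*(b) There are $\Sigma,\Sigma_w,\sigma$, depending only on $p,n_t,n_v$, for which $\mathcal A\ge c(1+R)$.*

*Proof.* See Sections 7.2–7.5. ∎

The theorem identifies exactly when an unbounded advantage is possible: $p$, $n_t/p$ and $n_t/n_v$ must all diverge. In particular, no covariance gives more than a constant advantage in the few-shot regime $n_t\le p$.

A weighted geometric mean of the first and third terms of (4) gives $R\le n_t^{1/3}$. This order is attained at $p\asymp n_t^{4/9}$ and $n_v\asymp n_t^{2/9}$. With a single validation point per task, the largest advantage is of order $n_t^{1/5}$.

The mechanism is as follows. Up to an overall scale, the inner step multiplies the signal along an eigenvalue $\lambda$ by roughly $\lambda-1/\alpha_t$. Rates of either sign can amplify the directions with $\lambda\gg1/|\alpha_t|$. A positive rate, however, also erases the directions with $\lambda\approx1/\alpha_t$, and the outer loop then estimates those directions poorly. If the spectrum fills an interval starting near zero, every positive rate that amplifies some directions erases others. A negative rate erases none.

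### 5.3 Two simple examples

**Theorem 3.** *Let $p\ge2$, $n_v=1$, $m\ge C_0p$ and $0\le\alpha_r\|\Sigma\|\le1/2$.*

*(a) Let $\Sigma=\operatorname{diag}(1/p,2/p,\dots,1)$, $\Sigma_w=I/p^2$, $\sigma=1$, $n_t\ge p^3$ and $n_r\ge p$. Then*
$$\mathcal E(-\sqrt p)\le C\,\frac{\sqrt p}{m},\qquad \inf_{\alpha_t\ge0}\mathcal E(\alpha_t)\ge c\,\frac pm .$$

*(b) Let $\Sigma=\operatorname{diag}(1,\dots,1,\sqrt p)$, $\Sigma_w=\operatorname{diag}(0,\dots,0,1/\sqrt p)$, $\sigma^2=1/p$ and $n_t=p$. Then*
$$\inf_{\alpha_t\le0}\mathcal E(\alpha_t)\ge c\,p\;\mathcal E(1/\sqrt p).$$

*Proof.* See Section 7.6. ∎

In (a), take $m=\lceil C_0p\rceil$ and let $p\to\infty$. The excess loss tends to zero with a negative rate, while it stays bounded away from zero under every nonnegative tuning.

Part (b) shows that Theorem 2(a) is not symmetric in the two signs. When $n_t=p$, negative rates gain at most a constant, but a positive rate can gain a factor of order $p$.

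## 6 Discussion

The benefit of a negative learning rate is a bounded factor in the Gaussian isotropic models of Bernacchia (2021), and in that paper's general overparameterized formula. With many tasks and ill-conditioned inputs it can be polynomial, and (4) gives its exact worst-case order.

Our comparisons are within one-step MAML, with a fixed data split and an unregularized outer loop. They do not show that negative rates beat other uses of the same data, such as pooling the training and validation sets. We have not determined the advantage for non-Gaussian inputs with many tasks. The range in which $n_vm$ grows but $m<C_0pn_v$ also remains open.

## 7 Appendix

We write $n=n_t$, $\alpha=\alpha_t$ and $S={X^t}^TX^t/n$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. The $L^q$ norm of a random variable, or of the length of a random vector, is $\|\cdot\|_q$.

### 7.1 Proof of Theorem 1

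We have $H^t=\mathbb E(I-\alpha S)\Sigma(I-\alpha S)\succeq0$, and likewise $H^r\succeq0$. The linear term of $H^t$ is $-2\alpha\Sigma^2$. Hence the two factors in the numerator of (3), and $\operatorname{Tr}H^t$, are nonnegative quadratics
$$a_0-2a_1\alpha+a_2\alpha^2,\qquad b_0-2b_1\alpha+b_2\alpha^2,\qquad d_0-2d_1\alpha+d_2\alpha^2,$$
with all $a_i,b_i\ge0$ and $d_i>0$. Nonnegativity gives $d_1^2\le d_0d_2$, so $\operatorname{Tr}H^t\le2(d_0+d_2\alpha^2)$. For $\alpha<0$, drop the linear terms in the numerator and apply Cauchy–Schwarz:
$$\sqrt{\Phi(\alpha)}\ge\frac{\sqrt{a_0b_0}+\sqrt{a_2b_2}\,\alpha^2}{2(d_0+d_2\alpha^2)}\ge\frac12\min\left\{\sqrt{\Phi(0)},\sqrt{\Phi(+\infty)}\right\}.$$
This proves the bound.

For sharpness, let $1/\epsilon$ be an integer and let $k$ be a multiple of $\epsilon^{-8}$. Give $\Sigma$ the eigenvalues $\epsilon,1,1/\epsilon$, with multiplicities $k,k,\epsilon^8k$. Let $\Sigma_w$ be the multiple of the projector on the last eigenspace for which $\operatorname{Tr}(\Sigma\Sigma_w)=\epsilon^2$. Set $\sigma=\alpha_r=1$ and $n=n_r=\lceil\epsilon^{-3}\operatorname{Tr}\Sigma^2\rceil$.

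As $k\to\infty$, the eigenvalue of $H^t$ corresponding to $\lambda$ tends to $\lambda f_\alpha(\lambda)$, where $f_\alpha(\lambda)=(1-\alpha\lambda)^2+\alpha^2\epsilon^3$. The three quadratics, divided respectively by $k\epsilon^2$, $1$ and $k$, tend to
$$f_1(\epsilon)f_\alpha(\epsilon)+\epsilon f_\alpha(1)+\epsilon^4f_1(1/\epsilon)f_\alpha(1/\epsilon),$$
$$1+\alpha^2\epsilon^3+\epsilon^2f_\alpha(1/\epsilon),\qquad\quad \epsilon f_\alpha(\epsilon)+f_\alpha(1)+\epsilon^7f_\alpha(1/\epsilon).$$
As $\epsilon\to0$, these converge coefficientwise to $1+\alpha^2$, $1+\alpha^2$ and $(1-\alpha)^2$. A constant multiple of $1/\Phi$ therefore converges uniformly on $\mathbb R$ to $(1-\alpha)^4/(1+\alpha^2)^2$. This function is at most 1 for $\alpha\ge0$ and equals 4 at $\alpha=-1$. ∎

For isotropic Gaussian inputs with $p/n\to\gamma\in(0,\infty)$, $\Phi$ is asymptotically proportional to a nonnegative constant plus $(1+\gamma\alpha^2)/((1-\alpha)^2+\gamma\alpha^2)$. This fraction is at least $3/4$ of its limit at $+\infty$. Indeed, the claim is equivalent to $(1+\gamma)\alpha^2+6\alpha+1+4/\gamma\ge0$, which holds because $(1+\gamma)(1+4/\gamma)\ge9$.

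### 7.2 Probabilistic tools

**Lemma 1.** *Let $P,Q$ be nonzero polynomials of degree at most $d$, where $1\le d\le6$, in any number of independent standard Gaussians.*

*(a) $\|P\|_8\lesssim\|P\|_2$.*

*(b) $\Pr(|P|\le\epsilon\|P\|_2)\lesssim\epsilon^{1/d}$ for all $\epsilon>0$.*

*(c) $\|PQ\|_2\asymp\|P\|_2\|Q\|_2$.*

*(d) If all coefficients of $P$ and $Q$ are nonnegative, then $\mathbb EPQ\ge\mathbb EP\,\mathbb EQ\ge0$. This part needs no bound on the degree.*

*Proof.* Part (a) is Gaussian hypercontractivity (Nelson, 1973), and (b) is due to Carbery and Wright (2001). The upper bound in (c) follows from (a). For the lower bound, (b) shows that, with probability at least $1/2$, both $|P|$ and $|Q|$ exceed a constant fraction of their $L^2$ norms. Part (d), a Griffiths-type inequality, reduces by bilinearity and independence to $\mathbb Eg^{i+j}\ge\mathbb Eg^i\,\mathbb Eg^j\ge0$ for one standard Gaussian $g$. ∎

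**Lemma 2** (Mourtada, 2022, Corollary 4). *Let $\mathbf b\in\mathbb R^p$ satisfy $\mathbb E\mathbf b\mathbf b^T=I$. Suppose that $\Pr(|\mathbf f^T\mathbf b|\le\epsilon)\le(L\epsilon)^{1/3}$ for all unit vectors $\mathbf f$ and all $\epsilon>0$. There is $L'$, depending only on $L$, such that $k\ge L'p$ independent copies satisfy*
$$\mathbb E\,\lambda_{\min}\Big(\frac1k\sum_{i=1}^k\mathbf b_i\mathbf b_i^T\Big)^{-4}\le L'.$$

### 7.3 The excess loss, uniformly in the learning rate

Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and set
$$c_j=\lambda_j(\Sigma_w)_{jj},\qquad V=\sigma^2+\sum_jc_j,\qquad \tau=\frac{\operatorname{Tr}\Sigma^2}{n},\qquad\tau_j=\tau+\frac{\lambda_j^2}{n}\in[\tau,2\tau].$$
For one task, let
$$\boldsymbol\delta=\mathbf w-\mathbf w_0,\qquad \mathbf g={X^t}^T\mathbf z^t/n,\qquad A=I-\alpha S,\qquad \mathbf u=A\boldsymbol\delta-\alpha\mathbf g.$$
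By (1), a validation point with input $\mathbf x$ and noise $z$ has residual $e-\mathbf b^T(\boldsymbol\omega-\mathbf w_0)$, where
$$\mathbf b=A\mathbf x,\qquad e=\mathbf x^T\mathbf u+z.$$
These are Gaussian polynomials of degree at most 3 and 4.

Let $G$ and $\boldsymbol\psi$ be the averages of $\mathbf b\mathbf b^T$ and $\mathbf be$ over the task's validation points. Let $\bar G,\bar{\boldsymbol\psi}$ be their averages over tasks. Then $\boldsymbol\omega^\star-\mathbf w_0=\bar G^{-1}\bar{\boldsymbol\psi}$. The matrix $\mathbb EG=H^t$ is diagonal, with entries $h_j>0$. Define
$$\phi_j=h_j/\lambda_j,\qquad v=\mathbb Ee^2,\qquad\boldsymbol\chi=A\Sigma\mathbf u,\qquad N_j=\mathbb E\chi_j^2/\lambda_j,$$
$$\ell=n_v\sum_j\frac{\lambda_j\,\mathbb E\psi_j^2}{h_j^2},\qquad T=v\sum_j\frac1{\phi_j},\qquad J=\sum_j\frac{N_j}{\phi_j^2}.$$

**Lemma 3.** *Let $\rho=1+\alpha_r^2\operatorname{Tr}\Sigma^2/n_r$. Under the hypotheses of Theorem 2, for every real $\alpha$,*
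$$\mathcal E\asymp\frac{\rho\,\ell}{mn_v},\qquad \ell\asymp T+n_vJ,\qquad J\lesssim T.$$

*Proof.* Given $\boldsymbol\delta$ and the training set, the vectors $\mathbf be$ are independent with mean $\boldsymbol\chi$. Hence
$$n_v\mathbb E\psi_j^2=\mathbb Eb_j^2e^2+(n_v-1)\mathbb E\chi_j^2.\tag{5}$$
Jensen's inequality and Lemma 1(c) give $\mathbb E\chi_j^2\le\mathbb Eb_j^2e^2\asymp h_jv$. This proves the last two claims.

For the first claim, temporarily replace $\mathbf b$ by $(H^t)^{-1/2}\mathbf b$ and $e$ by $e/\sqrt v$. For each fixed unit vector $\mathbf f$, Lemma 1(a) and the Hölder and Minkowski inequalities give
$$\|\mathbf f^T\boldsymbol\psi\|_2\lesssim1,\qquad\|\boldsymbol\psi\|_4\lesssim\sqrt p,\qquad\|G\mathbf f\|_4\lesssim\sqrt p.\tag{6}$$

Let $G_-=\bar G-G^{(1)}/m$, where the superscript refers to the first task. Up to the factor $(m-1)/m$, this is an average of $n_v$ sample covariance matrices, each formed from $m-1$ independent copies of $\mathbf b$. Lemmas 1(b) and 2, together with convexity of $\lambda_{\min}^{-4}$, give $\mathbb E\|G_-^{-1}\|_{\rm op}^4\lesssim1$.

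Let $\mathbf f$ be a coordinate vector and put $\mathbf a=(\bar G^{-1}-I)\mathbf f$. Given all inputs, the vectors $\boldsymbol\psi^{(i)}$ are independent and centered. By exchangeability,
$$\mathbb E(\mathbf a^T\bar{\boldsymbol\psi})^2=\mathbb E(\mathbf a^T\boldsymbol\psi^{(1)})^2/m.$$
The resolvent identity gives
$$\mathbf a=G_-^{-1}(I-G_-)\mathbf f-\tfrac1m\bar G^{-1}G^{(1)}G_-^{-1}\mathbf f.$$

Independence of tasks and (6) give $\|(I-G_-)\mathbf f\|_2\lesssim\sqrt{p/m}$. Lemma 1(a), applied to each coordinate, gives the same bound in $L^4$. The first term of $\mathbf a$ is independent of the first task, so it contributes $O(\sqrt{p/m})$ to $\|\mathbf a^T\boldsymbol\psi^{(1)}\|_2$.

For the second term, use $\bar G\succeq G_-$ and condition on the other tasks. By (6), its product with $\boldsymbol\psi^{(1)}$ has conditional $L^2$ norm $O(\|G_-^{-1}\|_{\rm op}^2\,p/m)$. It therefore contributes $O(p/m)$.

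Thus $\|\mathbf a^T\bar{\boldsymbol\psi}\|_2\lesssim\sqrt p/m$, whereas (5) gives $\|\mathbf f^T\bar{\boldsymbol\psi}\|_2\gtrsim(mn_v)^{-1/2}$. Returning to the original variables,
$$\mathbb E(\boldsymbol\omega^\star-\mathbf w_0)_j^2=\Big(1+O\big(\sqrt{pn_v/m}\big)\Big)\frac{\mathbb E\psi_j^2}{m\,h_j^2}.$$
Finally, $H^r$ is diagonal and $\rho\Sigma/4\preceq H^r\preceq2\rho\Sigma$. Taking $C_0$ large enough proves the first claim. ∎

We make two simplifications.

First, flipping the sign of an input coordinate preserves the input distribution. Thus $\mathbb EG_{jk}G_{jl}=0$ for $k\ne l$, and the same holds for $A\Sigma A$. It follows that $\ell,v,N_j$ depend only on the diagonal of $\Sigma_w$. We may therefore assume that $\Sigma_w$ is diagonal.

Second, for $\alpha\ne0$ put $s=1/\alpha$. Multiplying $A,\mathbf u,\mathbf b,e$ by $s$ leaves $\ell,T,J$ unchanged. We adopt this scaling and regard these quantities as functions of $s$. Then
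$$A=sI-S,\qquad\boldsymbol\chi=A\Sigma(A\boldsymbol\delta-\mathbf g),$$
$$\phi_j(s)=(s-\lambda_j)^2+\tau_j,\qquad v(s)=\sigma^2(s^2+\tau)+\sum_kc_k\phi_k(s).\tag{7}$$
We denote the case $\alpha=0$ by $s=\infty$. Directly from the definitions,
$$\ell(\infty)\asymp pV+n_v\sum_jc_j.\tag{8}$$

### 7.4 Proof of Theorem 2(a)

Fix a negative rate $\alpha=-1/\beta$. By Lemma 3, it suffices to bound
$$r=\frac{\inf_{0<s\le\infty}\ell(s)}{\ell(-\beta)}.$$
Define
$$D=(\beta^2+\tau)\sum_j\frac1{\phi_j(-\beta)},\qquad K=\min\left\{1+D,\ \sqrt{1+\beta^2/\tau}\right\}\ge1.$$
We show that a zero rate is competitive when $K$ is large, and that some positive rate is competitive when $K$ is small.

**Step 1: comparison with a zero rate.** Since $\mathbb E[\psi_j\mid\boldsymbol\delta]=h_j\delta_j$, we have
$$\lambda_j\mathbb E\psi_j^2/h_j^2\ge c_j.\tag{9}$$
Hence $\ell\ge n_v\sum_jc_j$. By (7), $v(-\beta)\ge V(\beta^2+\tau)$, so $T(-\beta)\ge VD$. Together with (8), this gives
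$$r\lesssim1+p/D.\tag{10}$$
Also, $\sum_j\phi_j(-\beta)\le2p(\beta^2+\tau)+2n\tau$. Using $\sum_j\phi_j^{-1}\ge p^2/\sum_j\phi_j$, we obtain $p/D\le2+2n/(pK^2)$. Thus
$$r\lesssim1+\frac{n}{pK^2}.\tag{11}$$

**Step 2: the total number of samples.** In this step only, we use the unscaled variables. Stack the task's training and validation inputs into $X$, with columns $X_j$, and stack their noises into $\mathbf z$. Then
$$\boldsymbol\psi=X^TP(X\boldsymbol\delta+\mathbf z),\qquad G=X^TPX,$$
where
$$P=M^TM/n_v,\qquad M=\big[-\tfrac\alpha nX^v{X^t}^T,\ \ I\big].$$
Because $\alpha<0$, the entries of $P$ are Gaussian polynomials with nonnegative coefficients.

Fix $j$, and let $\boldsymbol\zeta=\mathbf z+\sum_{k\ne j}X_k\delta_k$ and $U=X_j^T\boldsymbol\zeta$. We have $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^T=(V-c_j)I$ and $\mathbb EU^2=(n+n_v)\lambda_j(V-c_j)$. By Lemma 1(d),
$$\mathbb E\psi_jU\ge\sum_{a,b,i}\mathbb E[X_{aj}P_{ab}X_{ij}]\;\mathbb E[\zeta_b\zeta_i]=h_j(V-c_j).$$
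Cauchy–Schwarz now gives $\lambda_j\mathbb E\psi_j^2/h_j^2\ge(V-c_j)/(n+n_v)$. Averaging this with (9) and summing over $j$ yields
$$\ell(-\beta)\ge\frac{n_v\,pV}{2(n+n_v)}.$$
By (8) and (9),
$$r\lesssim1+n/n_v.\tag{12}$$

**Step 3: comparison with a positive rate.** Let $s\in[\beta,2\beta]$. By (7), $v(s)\le4v(-\beta)$. Moreover, $\chi_j=P_0-sP_1+s^2P_2$, where the $P_i$ are Gaussian polynomials with nonnegative coefficients that do not depend on $s$. All $\mathbb EP_iP_k$ are nonnegative, so $N_j(s)\le16N_j(-\beta)$.

It remains to control $q_j(s)=\phi_j(-\beta)/\phi_j(s)$. If $\lambda_j>4\beta$, then $q_j(s)\le25/4$.

If $\lambda_j\le4\beta$, then $\phi_j(-\beta)\le25(\beta^2+\tau)$, so there are at most $25D$ such indices. Remove from $[\beta,2\beta]$ all points within distance $\beta/(100(1+D))$ of these eigenvalues. The remaining set $\mathcal I$ has length at least $\beta/2$. For these indices and $s\in\mathcal I$,
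$$\phi_j(s)\gtrsim(s-\lambda_j)^2+\frac{\beta^2}{(1+D)^2}+\tau\ \ge\ (s-\lambda_j)^2+\frac{\beta^2}{K^2}.$$
Consequently,
$$q_j(s)\le1+\frac{25\beta^2}{\phi_j(s)}\lesssim1+\frac{\beta^2}{(s-\lambda_j)^2+\beta^2/K^2}.$$
By integration, the averages of $q_j$ and $q_j^2$ over $\mathcal I$ are $O(K)$ and $O(K^3)$ for every $j$.

The average of $T(s)$ over $\mathcal I$ is therefore $O(K)\,T(-\beta)$, and that of $J(s)$ is $O(K^3)\,J(-\beta)$. Lemma 3 gives both $\ell\asymp T+n_vJ$ and $\ell\lesssim n_vT$. Hence
$$r\lesssim\min\{K^3,\ Kn_v\}.\tag{13}$$

**Step 4: eliminating $K$.** If $K\le2$, then (13) gives $r\lesssim1$. Otherwise $D\ge K/2$, and (10)–(13) give
$$r\lesssim1+\min\left\{\frac pK,\ \frac{n}{pK^2},\ K^3,\ Kn_v,\ \frac n{n_v}\right\}.$$
The minimum is at most each of the weighted geometric means
$$\Big(\frac pK\Big)^{3/4}(K^3)^{1/4},\quad\Big(\frac pK\Big)^{1/2}(Kn_v)^{1/2},\quad\Big(\frac n{pK^2}\Big)^{3/5}(K^3)^{2/5},\quad\Big(\frac n{pK^2}\Big)^{1/3}(Kn_v)^{2/3}.$$
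These are the first four terms of (4). Thus $r\lesssim1+R$.

Finally, (7) and (10) give $r\lesssim1+\|\Sigma\|^2/\beta^2$. This is $O(1)$ when $|\alpha|\le1/\|\Sigma\|$, and it is $O(\kappa^2)$ when $4\beta\ge\lambda_{\min}(\Sigma)$. If $4\beta<\lambda_{\min}(\Sigma)$, then all $q_j\le25/4$ in Step 3, so $r\lesssim1$. This proves the bound in terms of $\kappa$. ∎

### 7.5 Proof of Theorem 2(b)

**Lemma 4.** *For every real $s\ne0$,*
$$N_j(s)\lesssim c_j\phi_j^2+\frac{V\lambda_j^2(s-\lambda_j)^2}{n}+W(s),\tag{14}$$
*where*
$$W(s)=\frac1n\sum_kc_k\lambda_k^2(s-\lambda_k)^2+\frac{V\operatorname{Tr}\Sigma^4}{n^2}+\frac{V\tau^2}{n}.$$
*If $j\ne k$, $\lambda_j\le\lambda_k$ and $0<s\le\lambda_k/4$, then*
$$N_j(s)\ge\frac{c_k\lambda_k^4}{4n}.\tag{15}$$

*Proof.* Put $A_0=sI-\Sigma$, $\Delta=S-\Sigma$ and $\boldsymbol\xi=\Delta\boldsymbol\delta+\mathbf g$. Then
$$\boldsymbol\chi=\Sigma A_0^2\boldsymbol\delta-A_0\Sigma\boldsymbol\xi-\Delta\Sigma A_0\boldsymbol\delta+\Delta\Sigma\boldsymbol\xi.\tag{16}$$
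The $j$th column of $\Delta$ and the vector $\boldsymbol\xi$ are the averages over training points of, respectively,
$$\boldsymbol\eta_i=x_{ij}\mathbf x_i-\mathbb E[x_{ij}\mathbf x_i],\qquad\boldsymbol\xi_i=\mathbf x_i(\mathbf x_i^T\boldsymbol\delta+z_i)-\Sigma\boldsymbol\delta.$$
Given $\boldsymbol\delta$, these pairs are centered and independent over $i$. By Isserlis' formula,
$$\operatorname{Cov}(\boldsymbol\eta_i)\preceq2\lambda_j\Sigma,\qquad\operatorname{Cov}(\boldsymbol\xi_i\mid\boldsymbol\delta)\preceq2(\sigma^2+\boldsymbol\delta^T\Sigma\boldsymbol\delta)\Sigma.$$
After division by $\lambda_j$, the $j$th coordinates of the first three terms of (16) therefore have second moments at most
$$c_j(s-\lambda_j)^4,\qquad\frac{2V\lambda_j^2(s-\lambda_j)^2}{n},\qquad\frac2n\sum_kc_k\lambda_k^2(s-\lambda_k)^2.$$

The $j$th coordinate of the last term is $n^{-2}\sum_{i,i'}\boldsymbol\eta_i^T\Sigma\boldsymbol\xi_{i'}$. In the off-diagonal part, different unordered pairs are orthogonal. Its second moment is thus $O(\lambda_jV\operatorname{Tr}\Sigma^4/n^2)$.

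The diagonal part has conditional mean $\lambda_j\tau_j\delta_j$ given $\boldsymbol\delta$, whose second moment is $\lambda_jc_j\tau_j^2$. Its expected conditional variance is at most
$$n^{-3}\,\mathbb E\big[(\boldsymbol\eta_1^T\Sigma\boldsymbol\eta_1)(\boldsymbol\xi_1^T\Sigma\boldsymbol\xi_1)\big]\lesssim n^{-3}\lambda_jV(\operatorname{Tr}\Sigma^2)^2=\lambda_jV\tau^2/n,$$
where we applied Lemma 1(c) to each pair of coordinates. Summing these bounds proves (14).

For (15), independence of the coordinates of $\boldsymbol\delta$ and the noise gives
$$\mathbb E\chi_j^2\ge\frac{c_k}{\lambda_k}\,\mathbb E\big[(A\Sigma A)_{jk}^2\big].$$
Here
$$(A\Sigma A)_{jk}=\sum_l\lambda_lS_{jl}S_{lk}-s(\lambda_j+\lambda_k)S_{jk}.$$
Multiply by $S_{jk}$ and take expectations. By Lemma 1(d), every term of the sum contributes a nonnegative amount, and the term $l=k$ contributes at least $\lambda_k^2\,\mathbb ES_{jk}^2$. Therefore
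$$\mathbb E[(A\Sigma A)_{jk}S_{jk}]\ge\tfrac12\lambda_k^2\,\mathbb ES_{jk}^2.$$
Since $\mathbb ES_{jk}^2=\lambda_j\lambda_k/n$, Cauchy–Schwarz gives (15). ∎

**The construction.** Since $\mathcal A\ge1$, we may assume $R\ge16$. In this section, set $K=\max\{R^{1/3},R/n_v\}$. By (4),
$$1\le K\le R,\qquad R\le\min\{K^3,Kn_v\},\qquad RK\le p,\qquad pRK^2\le n,\qquad Rn_v\le n.\tag{17}$$
Put
$$\mu=\frac p{RK}\ge1,\qquad\Lambda=K\sqrt R,\qquad Q=\frac{RK}{n_v}\le\min\{K^2,p\}.$$
Take $\sigma=1$ and
$$\lambda_j=\min\{j/\mu,\Lambda\},\qquad c_j=0\qquad(j<p),$$
$$\lambda_p=\sqrt n\,\min\{1,Q\}^{1/4},\qquad c_p=\max\{1,Q\}/n,$$
with $\Sigma_w=\operatorname{diag}(c_j/\lambda_j)$. The spectrum consists of a grid, a large cluster at $\Lambda$, and one spike that carries all the task variation.

We have $c_p\lambda_p^4/n=Q$. From (17), $\tau\le2$, $V\le2$ and $c_p\le p/n$.

We also have $\lambda_p\ge RK\ge4\Lambda$. If $Q\ge1$, this follows from $\lambda_p^2=n\ge R^2K^3$. If $Q<1$, it follows from $\lambda_p^4=n^2RK/n_v\ge nR^2K\ge R^4K^4$.

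**Every nonnegative rate has $\ell\gtrsim p$.** For $s=\infty$, use (8). For $\Lambda\le s<\infty$, we have $v\ge s^2$ and $\phi_j\le s^2+4\lesssim s^2$ for all $j<p$. Hence $T\gtrsim p$.

For $0<s\le\Lambda$, consider the integers $j\in(\mu s,\mu s+\mu]$. There are at least $\mu/2$ of them. All are smaller than $p$, because $\mu(\Lambda+1)\le p/4+p/16$. Each satisfies $|s-\lambda_j|\le1$, so $\phi_j\le5$. By (15) with $k=p$, each also satisfies $N_j\ge Q/4$. Thus
$$n_vJ\gtrsim n_v\mu Q=p.$$

**The rate $\alpha=-1/K$ has $\ell\lesssim p/R$.** At $s=-K$,
$$\sum_j\phi_j^{-1}\le\sum_{j\ge1}(K+j/\mu)^{-2}+\frac p{\Lambda^2}\le\frac{2p}{RK^2},\qquad\sum_j\phi_j^{-2}\le\frac{2p}{RK^4},$$
where the second bound uses $\phi_j\ge K^2$. By (7), $v\lesssim K^2+c_p\lambda_p^2\lesssim K^2$. Hence $T\lesssim p/R$.

Next,
$$W(-K)\lesssim\frac{c_p\lambda_p^4}{n}+\frac{\lambda_p^4+p\Lambda^4}{n^2}+\frac1n\lesssim Q+\frac{\Lambda^2}{n}\lesssim Q.$$
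Here we used $p\Lambda^2\le n$, and then $\Lambda^2/n\le K^2/n_v\le Q$. For negative $s$, we have $\lambda_j^2(s-\lambda_j)^2\le\phi_j^2$. Therefore (14) and (17) give
$$n_vJ\lesssim n_v\left(c_p+\frac pn+\frac{Qp}{RK^4}\right)\lesssim\frac{n_vp}{n}+\frac p{K^3}\lesssim\frac pR.$$
Lemma 3 now yields $\mathcal A\gtrsim R$. ∎

### 7.6 Proof of Theorem 3

Since $n_v=1$, Lemma 3 gives $\mathcal E\asymp\rho T/m$.

**(a)** Here $\rho\asymp1$, $\tau\le p^{-2}$ and $c_k=\lambda_k/p^2$. The probability distribution on $\{k/p\}_{k=1}^p$ with weights proportional to $k$ has variance $(p-1)(p+2)/(18p^2)\ge1/18$. Hence (7) gives $v(s)\asymp s^2+1/p$ for all real $s$.

At $s=-p^{-1/2}$, we have $\sum_j\phi_j^{-1}\le\sum_{j\ge1}(|s|+j/p)^{-2}\le p^{3/2}$. Thus $T\lesssim\sqrt p$.

For $0<s\le1$, some eigenvalue lies within $1/p$ of $s$. That index has $\phi_j\le3/p^2$, so $T\gtrsim p$. For $s\ge1$, every $\phi_j\lesssim s^2$, so again $T\gtrsim p$. The zero rate is covered by (8).

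**(b)** Here $c_p=1$, the other $c_j$ vanish, and $1\le\tau\le2$. For $s<0$, we have $v\ge\phi_p\ge\phi_j$ for every $j$, so $T\ge p$. At the zero rate, $T=pV\ge p$.

At $s=\sqrt p$, we have $v\lesssim1$, $\phi_p\ge1$, and $\phi_j\gtrsim p$ for $j<p$. Hence $T\lesssim1$, which proves the claim. ∎
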